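# The Value of an Exclusive Forecast when Energy Storages Learn from Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study an aggregator who sends private forecasts to competing energy storages, whose trades then pass the forecasts into the market price. We use the linear Cournot market of He, Yang and Zhang, with time-invariant slopes and costs, exact energy balance, and stationary Gaussian shocks with a smooth positive spectral density. The aggregator knows the shock path and commits to its messages. Storages learn from past prices but do not react to each other's deviations. They outnumber the optimal target group of the static market.

We show that the best long-run aggregate profit is the value of an extremal problem on the unit circle. We derive a closed-form upper bound and a necessary and sufficient condition for it to be attained. For autoregressive shocks, the condition holds at every such market size when the autocorrelation satisfies $|\delta|\le0.7$. Targeted release of the current shock is strictly suboptimal whenever shocks are serially correlated, because future shocks can be used to disguise past ones. In a large autoregressive market, the optimal policy multiplies the forecast's value by a factor asymptotic to $\frac4\pi\log\frac1{1-\delta}$ as $\delta\to1$. The gain disappears if traded volumes are published.

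## 1 Introduction

Energy storages profit from knowing when prices will be high, but the profit is competed away when all of them know it. He, Yang and Zhang (2017) therefore recommend that a market forecast be kept exclusive. In their two-period market, the best target group has $m=1+2\varepsilon/\gamma$ members, where $\varepsilon$ is the storage cost coefficient and $\gamma$ is the slope of the price curve.

The same paper models price shocks as a persistent process, and over many periods persistence works against exclusiveness. The informed storages trade, the clearing price is posted, and the other storages infer today's shock from it. They then know the predictable part of tomorrow's shock. An aggregator can choose who receives its messages, but it cannot hide the price. We ask two questions:

- How much is a forecast worth when past prices are public, and which messages attain that worth?
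- Is targeted release still optimal, and how does the answer depend on what the market operator publishes?

The answer is simplest in a large market. Let $f$ be the spectral density of the shocks, and let $\langle\cdot\rangle$ denote the average over frequencies. Up to a common factor, the long-run values of the forecast are three classical means of $f$:

$$
\underbrace{\exp\langle\log f\rangle}_{\text{targeted release}}\;\le\;\underbrace{\langle\sqrt f\,\rangle^2}_{\text{optimal policy}}\;\le\;\underbrace{\langle f\rangle}_{\text{prices hidden}} .
$$

The outer two expressions are attained by targeting when $m$ is an integer. The middle one is exact if and only if $\min\sqrt f\ge\frac12\langle\sqrt f\rangle$, and is otherwise an upper bound. Our main results, Propositions 2 and 3, treat any finite number $n>m$ of storages. They optimize over all message structures, including asymmetric and non-Gaussian ones.

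Section 2 discusses related work, and Section 3 sets up the model. Section 4 derives the optimal value. Section 5 compares policies, Section 6 gives two extensions, and Section 7 concludes. All proofs are in the Appendix.

## 2 Literature Review

Our market is that of He et al. (2017), who analyze targeted release over two periods and approximate the multi-period equilibrium. Recent work on storage competition studies welfare losses (Jiang et al. 2026) and stochastic dispatch games (Hu et al. 2026). Our decision variable is the information that storages receive.

Static information design in quadratic games is well understood. Uniqueness of equilibrium goes back to Radner (1962). Bergemann and Morris (2013) describe Gaussian outcomes by moment conditions and optimize information in Cournot markets. Smolin and Yamashita (2026) and Miyashita and Ui (2024) identify settings in which informing a subset of players is optimal among all information structures. We borrow from this literature the use of private noise that cancels in the aggregate. With serially independent shocks, our long-run problem reduces to the static one.

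Admati and Pfleiderer (1986) show that a seller of information may add personalized noise to limit leakage through a contemporaneous price. In dynamic economies with given signals, Rondina and Walker (2021) and Huo and Pedroni (2021) show that the price history can fail to reveal past shocks. Closest to our method, Chahrour and Ulbricht (2019) characterize the outcomes of all information structures through conditions on expectation errors. Our stationary schemes apply that idea. We go further by solving the resulting optimization and by proving that it is the limit of the finite-horizon storage game. We know of no earlier solution of this design problem with persistent shocks and public prices. Bonatti et al. (2017) and Babichenko (2026) study players who manipulate each other's beliefs under a given signal technology. We exclude that channel.

Finally, the quantity $\langle\sqrt f\rangle^2$ is familiar from quantum state discrimination, where it is attained by the square-root measurement. For autoregressive shocks, our large-market upper bound, divided by the hidden-price value, equals the success probability of Sentís et al. (2016) for the quantum change point. That analogy suggested our bound. Our problem adds finite market size and the memory of the recipients, and the latter makes the bound unattainable at high persistence.

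## 3 Model

**Market structure.** There are $n$ storages and $L$ periods. Storage $i$ sells $d_{it}$ in period $t$, and the price is

$$
P_t=\beta_t+\eta_t-\gamma D_t,\qquad D_t=\sum_i d_{it},\qquad \gamma>0 .
$$

The sequence $\beta$ is deterministic. The shock $\eta$ is a centered stationary Gaussian sequence whose spectral density $f$ is even, strictly positive and $C^\infty$.

We write $z=e^{i\omega}$ and $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g\,d\omega$, with the normalization $\operatorname{Var}\eta_t=\langle f\rangle$. A function $g=\sum_k g_kz^k$ acts on sequences by $g(B)s_t=\sum_k g_ks_{t-k}$. The *autoregressive case* is $\eta_t=\delta\eta_{t-1}+w_t$, with $|\delta|<1$ and independent standard normal $w_t$. In that case $f=|1-\delta z|^{-2}$.

**Storage model.** Storage $i$ maximizes $\mathbb E\sum_t(P_td_{it}-\varepsilon d_{it}^2)$, where $\varepsilon\ge0$. Its trades are square integrable and satisfy $\sum_t d_{it}=0$ almost surely. We assume $n>m=1+2\varepsilon/\gamma$ throughout.

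**Information structure.** The aggregator knows the path of $\eta$, can randomize, and commits to messages that do not depend on trades. A *policy* is thus a family of filtrations $(\mathcal F_{it})_t$, one for each storage, on a probability space carrying $\eta$. Trades must be adapted to these filtrations. We call a policy **leak-proof** if, in its equilibrium, every past price $P_s$, $s<t$, is $\mathcal F_{it}$-measurable for every $i$.

This definition captures learning from prices. If storages condition on past equilibrium prices, as in a rational expectations equilibrium, then adding those prices to the messages gives a leak-proof policy with the same outcome.

Conversely, the trades of a leak-proof policy remain a Nash equilibrium when actual prices are posted. A deviating storage can compute the posted prices from its messages and its own deviation, so it learns nothing new. Its rivals follow their messages and do not react. We do not consider equilibria built on signal jamming or punishments.

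He et al. let storages observe past *shocks*. That amounts to publishing volumes as well as prices, and we treat it in Section 5.2.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $m=1+2\varepsilon/\gamma$ | Optimal target size in the static market |
| $N=n/m>1$ | Effective number of competitors |
| $\kappa=(N-1)/(N+1)$ | Intensity of competition |
| $c=N/(1+N)^2=(1-\kappa^2)/4$ | Value of a unit of publicly known variance |
| $\Lambda=(\gamma+\varepsilon)/(\gamma(\gamma+2\varepsilon))$ | Unit in which values are measured |
| $V,\ V_0$ | Long-run values of the optimal policy and of targeted release |

## 4 Model Analysis

### 4.1 Multi-Period Equilibrium

We first remove the balance constraint using the classical Helmert basis. For $t<L$, let

$$
e_t=\Delta_t\Big(0,\dots,0,1,-\tfrac1{L-t},\dots,-\tfrac1{L-t}\Big),\qquad \Delta_t=\sqrt{\tfrac{L-t}{L-t+1}},
$$

where the entry $1$ is in position $t$. The trade $e_t$ sells now and buys back evenly over the remaining periods. Put $\theta_t=e_t\cdot\eta$ and $Q_t=e_t\cdot P$.

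**Proposition 1.** *Every policy has a unique equilibrium. It is given by $d_i=(\gamma+2\varepsilon)^{-1}\sum_{t<L}y_{it}e_t$, where*

$$
y_{it}=\mathbb E[Q_t\mid\mathcal F_{it}],\qquad Q_t+\frac1m\sum_i y_{it}=e_t\cdot\beta+\theta_t. \tag{1}
$$

*The aggregate payoff is $\Lambda\big(c\sum_t(\beta_t-\bar\beta)^2+\sum_{t<L}J_t\big)$, where $\bar\beta$ is the time average of $\beta$ and*

$$
J_t=\frac1m\sum_i\operatorname{Var}y_{it}=\operatorname{Cov}(Q_t,\theta_t-Q_t)\le\tfrac14\operatorname{Var}\theta_t .
$$

The first term of the payoff does not depend on the policy. We therefore call $L^{-1}\sum_tJ_t$ the *value* of a policy, and let $V(L)$ be its supremum over leak-proof policies.

If prices could be hidden and $m$ were an integer, giving the whole path to $m$ storages would yield $Q_t-\mathbb EQ_t=\theta_t/2$. The long-run value would then be $\frac14\langle f\rangle$.

### 4.2 The Long-Run Value of a Forecast

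A **stationary scheme** is a centered, jointly stationary Gaussian process $(\eta,p,y_1,\dots,y_n)$ in which $\eta$ has spectral density $f$ and two conditions hold:

- $\eta_t=p_t+\frac1m\sum_iy_{it}$;
- the error $r_{it}=p_t-y_{it}$ is uncorrelated with $p_s$ for $s<t$, and with $y_{is}$ for $s\le t$.

Here $p$ is the random part of the price, and $y_i$ is the price forecast sent to storage $i$. The value of the scheme is $\operatorname{Cov}(p_t,\eta_t-p_t)$.

For a square-integrable function $h$ with real Fourier coefficients, write $a=\sum_{k\le0}h_kz^k$ and $b=\sum_{k>0}h_kz^k$. Call $(\sigma,h)$ *feasible* if $\sigma>0$ and, almost everywhere,

$$
|h|^2\le f, \tag{2}
$$

$$
|a-\sigma|^2+f-|h|^2\le N\sigma\,(2\operatorname{Re}a-h_0-\sigma). \tag{3}
$$

**Proposition 2.** *The limit $V=\lim_{L\to\infty}V(L)$ exists. It equals the largest value of a stationary scheme, and*

$$
V=\max_{(\sigma,h)\ \mathrm{feasible}}F(\sigma,h),\qquad F(\sigma,h)=\sigma(h_0-\sigma)+c\,\langle|b|^2\rangle .
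$$

The proof constructs the policy from $(\sigma,h)$. The number $\sigma$ is the standard deviation of the price surprise, and $h_k$ is the loading of today's shock on the normalized surprise $k$ periods earlier.

The three parts of $h$ play different roles. The part $b$ is what past prices have revealed, and it earns only the competitive rate $c$. We call this the *leakage effect*. The part $h_0$ is exclusive and earns up to $h_0^2/4$. The coefficients with $k<0$ describe the part of today's shock that the price history reveals only later.

Constraint (3) is a *memory effect*. Each storage remembers its messages, so its forecast errors must be serially uncorrelated. This limits how much the aggregator can withhold at any one frequency.

### 4.3 Closed-Form Solution

Let $\tau>0$ be the unique solution of

$$
\Big\langle\operatorname{arsinh}\frac{\sqrt f}{2\tau}\Big\rangle=\log\frac{n+m}{n-m}.
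$$

Let $\varphi$ be the outer function on the unit disk with $\varphi(0)>0$ and boundary modulus $|\varphi|=\exp\big(-\operatorname{arsinh}(\sqrt f/2\tau)\big)$. Then $\varphi(0)=\kappa$.

**Proposition 3.** *For every $n>m$,*

$$
V\le V^*:=\frac c2\Big\langle f+\sqrt{f^2+4\tau^2f}\,\Big\rangle .
$$

*Equality holds if and only if*

$$
\max_{|z|=1}|1+\varphi|^2\le\frac{(1+\kappa)^3}{2\kappa}. \tag{4}
$$

*In that case the unique optimal pair is $h=\tau(1/\varphi-\bar\varphi)$, $\sigma=h_0/2$, and the price in the optimal scheme is*

$$
p=\frac{1+\varphi}{(1+N)(1-|\varphi|^2)}(B)\,\eta . \tag{5}
$$

*Condition (4) holds for every $n>m$ if $\min\sqrt f\ge\frac12\langle\sqrt f\rangle$. It holds for every $f$ if $N\le(1+\sqrt5)/2$.*

In the autoregressive case, the first sufficient condition covers all $|\delta|\le0.7$ (see Proposition 6).

The optimal messages are explicit. All storages receive the common term $\frac1N(\eta_t-p_t)$, and each receives a personal noise as well. The noises sum to zero and are colored so that each storage's error is white.

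The filter (5) is in general two-sided, so today's messages depend on future shocks. In a stationary scheme, only today's price matters for today's trade. The future shocks serve to keep the price history from revealing past shocks. We call this the *camouflage effect*.

## 5 Operational Policy Analysis

### 5.1 Targeted Information Release

Under *targeted release*, $m$ storages know the shocks up to and including the current period. The others know the past shocks, which the prices would reveal to them. Define

$$
V_0=c\,\langle f\rangle+\big(\tfrac14-c\big)\exp\langle\log f\rangle .
$$

**Proposition 4.** *If $m$ is an integer, targeted release is leak-proof and its value tends to $V_0$. For any $m$, if $f$ is not constant, then*

$$
V_0<V<\tfrac14\langle f\rangle .
$$

Under targeted release, only the one-step innovation of the shock remains exclusive. Whenever shocks are serially correlated, camouflage recovers part of the resulting loss, but never all of it.

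### 5.2 Publishing Traded Volumes

In the autoregressive case, say that a policy has *no look-ahead* if, for each $t$, the innovations $(w_s)_{s>t}$ are independent of the joint information in $\eta_1,\dots,\eta_t$ and $\mathcal F_{1t},\dots,\mathcal F_{nt}$.

**Proposition 5.** *A sequence of leak-proof policies has limiting value at most $V_0$ in each of the following cases:*

*(a) every storage knows the past shocks;*

*(b) shocks are autoregressive and the policies have no look-ahead.*

Prices and volumes together determine the shocks. Hence, for integer $m$, publishing volumes makes the targeted release of He et al. optimal in the long run among all leak-proof policies. With autoregressive shocks, an improvement requires both unpublished volumes and knowledge of the future.

### 5.3 Large Markets

Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus. Put $\mu(\delta)=\langle|1-\delta z|^{-1}\rangle=\frac2\pi K(|\delta|)$.

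**Proposition 6.** *For fixed $\gamma$ and $\varepsilon$, the limit $V_\infty=\lim_{n\to\infty}V$ exists.*

*(a) We have $V_\infty\le\frac14\langle\sqrt f\rangle^2$, with equality if and only if $\min\sqrt f\ge\frac12\langle\sqrt f\rangle$.*

*(b) In the autoregressive case, $V_0\to\frac14$. Moreover, $V_\infty=K(|\delta|)^2/\pi^2$ if and only if $(1+|\delta|)K(|\delta|)\le\pi$, that is, $|\delta|\le\delta^*\approx0.701$.*

*(c) In the autoregressive case, for $0\le\rho\le\delta<1$,*

$$
V_\infty\ge\frac{1+\rho}{1+\delta}\Big(\mu(\delta)-\frac{1+\rho}{1+\delta}\,\mu(\rho)\Big).
$$

*Also $V_\infty\le\mu(\delta)-1$ whenever $\mu(\delta)\ge2$. Consequently, $V_\infty\sim\frac1\pi\log\frac1{1-\delta}$ as $\delta\to1$.*

Beyond $\delta^*$, the memory effect binds. The bound in (a) grows like the square of a logarithm as $\delta\to1$, whereas the true value grows like the logarithm itself. Table 2 evaluates these formulas, using $\rho=0.25,\ 0.5,\ 0.7$ for the three lower bounds.

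*Table 2: Large-market value relative to targeted release.*

| $\delta$ | 0.5 | 0.7 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| Optimal leak-proof policy | 1.15 | 1.38 | 2.06–2.11 | 4.00–4.55 | 6.33–7.45 |
| Prices hidden | 1.33 | 1.96 | 5.26 | 50.3 | 500 |

## 6 Model Generalizations

### 6.1 One Period of Look-Ahead

Knowledge of the whole path is a strong assumption. The next result shows that one period can deliver most of the gain. It concerns stationary schemes only, because our finite-horizon construction also announces the average shock over the horizon.

**Proposition 7.** *In the autoregressive case with $0<|\delta|\le3/5$, consider stationary schemes in which $p_t$ and every $y_{it}$ are uncorrelated with $w_s$ for all $s>t+1$. As $n\to\infty$, the supremum of their values tends to $\big(1+\sqrt{1-\delta^2}\,\big)^{-2}$.*

At $\delta=0.5$, this is 98% of the gain that unlimited look-ahead achieves over targeted release.

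### 6.2 Heterogeneous Storages

Let storage $i$ have cost coefficient $\varepsilon_i\ge0$. Put $m_i=1+2\varepsilon_i/\gamma$ and $N=\sum_i1/m_i$, and define $\kappa$ and $c$ from $N$ as before.

**Proposition 8.** *Suppose that $N>1$ and that $1/m_i\le N/2$ for all $i$. Let the objective be aggregate revenue $\mathbb E\sum_tP_tD_t$, before storage costs. Then the formulas for $V$ in Propositions 2 and 3 remain valid, with $\Lambda=1/\gamma$ and with $1/\kappa$ in place of $(n+m)/(n-m)$.*

## 7 Conclusion

Public prices erode the exclusiveness of a persistent forecast. We have determined how much of its long-run value an informed aggregator can preserve through leak-proof messages. The optimal messages mix in future shocks so that the price history reveals less. The memory of the recipients limits this practice, and publication of traded volumes removes its advantage.

Several questions remain. When (4) fails, we have an exact variational formula but no closed form. We have not treated time-varying slopes, capacity limits, or equilibria in which storages manipulate each other's beliefs. Our objective is the storages' profit, and the corresponding problem for social welfare is also open.

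## Appendix. Proofs

We use two standard facts.

1. A stationary sequence with spectral density $g$ has one-step linear prediction error variance $\exp\langle\log g\rangle$. If this is positive, the sequence is a one-sided moving average of its own innovations (Wold, Kolmogorov and Szegő; see Brockwell and Davis 1991, Chapter 5).
2. A smooth, positive, even function $g$ on the circle is the modulus of an outer function with real coefficients. This function is smooth and zero-free on the closed disk, and equals $\exp\langle\log g\rangle$ at the origin.

For a random variable, $\|\cdot\|$ is the $L^2$ norm. Time averages over $1,\dots,L$ are written $\bar\beta$ and $\bar\eta$. Averages over storages are written $\bar r$ and $\bar\xi$.

**Proof of Proposition 1.** The vectors $e_t$ form an orthonormal basis of the vectors with sum zero. Write $d_i=\sum_tx_{it}e_t$. Then $d_{it}$ depends only on the $x_{is}$ with $s\le t$, and

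$$
x_{it}=\Delta_t\Big(d_{it}+\frac1{L-t}\sum_{s\le t}d_{is}\Big).
$$

Hence $d_i$ is adapted if and only if each $x_{it}$ is $\mathcal F_{it}$-measurable.

The payoff is $\mathbb E\sum_t(Q_tx_{it}-\varepsilon x_{it}^2)$, where $Q_t=e_t\cdot(\beta+\eta)-\gamma\sum_jx_{jt}$. It is strictly concave in $x_i$, with first-order condition $(\gamma+2\varepsilon)x_{it}=\mathbb E[Q_t\mid\mathcal F_{it}]$. This gives (1).

The operator $\mathrm{Id}+\frac1m\sum_i\mathbb E[\,\cdot\mid\mathcal F_{it}]$ is self-adjoint on $L^2$ and at least $\mathrm{Id}$. So (1) has a unique solution, and the solution map has norm at most one.

By the first-order condition, storage $i$ earns $(\gamma+\varepsilon)\sum_t\mathbb Ex_{it}^2$. Taking means in (1) gives $\mathbb Ey_{it}=e_t\cdot\beta/(1+N)$, and the payoff formula follows. Finally, $\operatorname{Cov}(Q_t,y_{it})=\operatorname{Var}y_{it}$, and

$$
\operatorname{Cov}(Q_t,\theta_t-Q_t)=\tfrac14\operatorname{Var}\theta_t-\operatorname{Var}(Q_t-\theta_t/2).\qquad\square
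$$

Since $\beta$ shifts prices and trades only by constants, we take $\beta=0$ from now on.

**Proof of Proposition 2.**

*Step 1: from a scheme to a feasible pair.* In a scheme,

$$
\eta=(1+N)p-N\bar r. \tag{6}
$$

For $s<t$, the error $r_{is}=p_s-y_{is}$ is uncorrelated with $r_{it}$. So $r_i$ is white noise, with variance $v_i=\operatorname{Cov}(r_{it},p_t)$. By (6), $p$ has a bounded spectral density.

Let $\sigma^2$ be the prediction error variance of $p$. If $\sigma=0$, then $p_t$ lies in the closed span of its past, so every $v_i$ is zero. Then $p=\eta/(1+N)$, which is impossible because $f>0$. Thus $\sigma>0$, and $p$ is a one-sided moving average of its normalized innovations $s_t$, with leading coefficient $\sigma$.

Project $\eta$ on the whole sequence $s$ to obtain $\eta=h(B)s+\nu$. The residual $\nu$ has spectral density $f-|h|^2$, which proves (2). Since $\bar r_t$ is uncorrelated with $s_{t-k}$ for $k>0$, equation (6) gives

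$$
p=\Big(\sigma+\frac b{1+N}\Big)(B)s,\qquad N\bar r=\big((1+N)\sigma-a\big)(B)s-\nu. \tag{7}
$$

Let $S$ be the spectral density of $\bar r$, and let $v=\operatorname{Cov}(\bar r_t,p_t)$, which is the average of the $v_i$. From (7),

$$
N^2S=|(1+N)\sigma-a|^2+f-|h|^2,\qquad N^2v=N\sigma\big((1+N)\sigma-h_0\big). \tag{8}
$$

By convexity, the spectral density of an average is at most the average of the spectral densities. Hence $S\le v$. Expanding the square in (8) shows that $S\le v$ is exactly (3). By (7), the value of the scheme is $F(\sigma,h)$.

*Step 2: from a feasible pair to a scheme.* Take standard Gaussian white noise $s$ and an independent Gaussian sequence $\nu$ with density $f-|h|^2$. Put $\eta=h(B)s+\nu$, and define $p$ and $\bar r$ by (7).

Take further independent stationary Gaussian sequences $\xi_1,\dots,\xi_n$, each with density $\frac n{n-1}(v-S)\ge0$. Set

$$
r_i=\bar r+\xi_i-\bar\xi,\qquad y_i=p-r_i .
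$$

Then (6) holds, and each $r_i$ is white with variance $v$. By (7), $r_{it}$ is uncorrelated with past values of $p$, and $\operatorname{Cov}(r_{it},p_t)=v$. Therefore $r_{it}$ is uncorrelated with $y_{is}$ for $s\le t$. This is a scheme with value $F(\sigma,h)$.

*Step 3: upper bound for finite horizons.* Put $M=\lceil L^{2/3}\rceil$ and $L'=L-M$. Take any sequence of leak-proof policies, and pass to a subsequence along which their values converge to the upper limit.

The variables $\theta_t$, $Q_t$ and $y_{it}$ have second moments at most $\max f$. So the last $M$ periods do not affect the limit. For $t\le L'$,

$$
\|\theta_t-\eta_t\|=O(M^{-1/2}). \tag{9}
$$

Since $\sum_tP_t=L\bar\eta$, we have

$$
Q_t=\Delta_t\Big(P_t+\frac1{L-t}\sum_{j\le t}P_j\Big)-\frac{\Delta_tL}{L-t}\,\bar\eta. \tag{10}
$$

For $t\le L'$, the last term has norm $O(\sqrt L/M)=o(1)$. The first term is known to every storage from period $t+1$ on. Now $Q_t-y_{it}$ is orthogonal to every square-integrable $\mathcal F_{it}$-measurable variable. Thus it is orthogonal to $y_{is}$ for $s\le t$, and its covariance with $Q_s$ is $o(1)$ uniformly in $s<t\le L'$.

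Let $X_t=(\theta_t,Q_t,y_{1t},\dots,y_{nt})$ for $1\le t\le L'$, and let $X_t=0$ otherwise. The matrix functions

$$
C_L(j)=\frac1{L'}\sum_t\mathbb E\,X_{t+j}X_t^\top
$$

are uniformly bounded and positive semidefinite on $\mathbb Z$. Along a further subsequence, they converge pointwise to the covariance function of a stationary Gaussian process.

By (9), the first component of this process has density $f$. Equation (1) and the orthogonality relations pass to the limit. So the process is a stationary scheme, and its value is the upper limit of the values of the policies.

*Step 4: a covariance estimate.* Let $\Gamma$ and $\Gamma'$ be the covariance matrices of $L$ and $L'$ consecutive shocks, and let $\theta=(\theta_1,\dots,\theta_{L'})$. We claim that, in operator norm,

$$
\operatorname{Cov}(\theta\mid\bar\eta)=\Gamma'+O(M^{-1/2}). \tag{11}
$$

Let $f_*$ be the value of $f$ at frequency zero, and write $\Gamma=f_*I+R$. The symbol of the Toeplitz matrix $R$ is $O(|1-z|)$. The Fourier transform of the indicator $\mathbf 1_E$ of an interval is at most $2/|1-z|$ in modulus. So the Euclidean norm of $R\mathbf 1_E$ is bounded uniformly in $E$ and $L$.

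Let $H$ be the matrix with rows $e_1,\dots,e_{L'}$. Then $H=\Delta(U-A)$, where:

- $\Delta=\operatorname{diag}(\Delta_t)=I+O(1/M)$;
- $U$ restricts a vector to its first $L'$ coordinates;
- $A$ has rows $\mathbf 1_{(t,L]}/(L-t)$.

The squared Hilbert–Schmidt norm of $AR$ is $O(\sum_{j\ge M}j^{-2})=O(1/M)$. The matrices $R$ and $U-A=\Delta^{-1}H$ are bounded, and $HH^\top=I$. Hence

$$
H\Gamma H^\top=f_*I+URU^\top+O(M^{-1/2})=\Gamma'+O(M^{-1/2}).
$$

Finally, $\operatorname{Cov}(\theta,L\bar\eta)=HR\mathbf 1$ is bounded, while $\operatorname{Var}(L\bar\eta)\ge L\min f$. Conditioning on $\bar\eta$ therefore changes the covariance by $O(1/L)$. This proves (11).

*Step 5: lower bound for finite horizons.* Let $(\eta^*,p,y_1,\dots,y_n)$ be any scheme. Since $\Gamma'\succeq(\min f)I$, estimate (11) gives numbers $\lambda\to1$ with $\operatorname{Cov}(\theta\mid\bar\eta)\succeq\lambda^2\Gamma'$. We can therefore realize $(\bar\eta,\theta)$ with its correct law as

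$$
\theta_t=\theta_t^0+\lambda\eta_t^*\qquad(t\le L'),
$$

where the Gaussian vector $(\bar\eta,\theta^0)$ is independent of the scheme. Draw the remaining coordinates of $\eta$ from their conditional law given $(\bar\eta,\theta)$. Equivalently, the aggregator draws all auxiliary variables from their conditional law given $\eta$.

In period $t\le L'$, let storage $i$ know $\bar\eta$, the vector $\theta^0$, the values $p_1,\dots,p_{t-1}$, and the scheme's forecasts $y_{i1},\dots,y_{it}$. After period $L'$, reveal everything to everyone. For $t\le L'$, put

$$
Q_t=\frac{\theta^0_t}{1+N}+\lambda p_t .
$$

Uncorrelated jointly Gaussian variables are independent, so $\mathbb E[Q_t\mid\mathcal F_{it}]=\theta_t^0/(1+N)+\lambda y_{it}$. Thus $Q_t$ solves (1) and is the equilibrium.

We have $P=\bar\eta\mathbf 1+\sum_tQ_te_t$, so $P_s$ is a function of $\bar\eta$ and the $Q_j$ with $j\le s$. The policy is therefore leak-proof. For $t\le L'$, the quantity $J_t$ is at least $\lambda^2$ times the value of the scheme, and the remaining $J_t$ are nonnegative.

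Hence $\liminf V(L)$ is at least the value of every scheme. By Step 3, $\limsup V(L)$ is the value of some scheme. So the limit exists and the maximum is attained. $\square$

**Proof of Proposition 3.** Put $u=\operatorname{arsinh}(\sqrt f/2\tau)$ and $W=1-|\varphi|^2=1-e^{-2u}$. Since $2/W=1+\coth u=1+\sqrt{1+4\tau^2/f}$, we have $V^*=c\langle f/W\rangle$.

Given a feasible pair, define the analytic function

$$
T=T_0+b,\qquad T_0=\frac{h_0}{1-\kappa^2}.
$$

The constant coefficient of $\varphi T$ is $\kappa T_0$. By Parseval's identity,

$$
\begin{aligned}
\Big\langle\frac{|h-WT|^2}W\Big\rangle
&=\Big\langle\frac{|h|^2}W\Big\rangle-2\operatorname{Re}\langle h\bar T\rangle+\langle|T|^2\rangle-\langle|\varphi T|^2\rangle\\
&=\Big\langle\frac{|h|^2}W\Big\rangle-\frac{h_0^2}{1-\kappa^2}-\langle|b|^2\rangle-\langle|\varphi T-\kappa T_0|^2\rangle .
\end{aligned}
$$

Multiplying by $c=(1-\kappa^2)/4$ and rearranging gives

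$$
V^*-F(\sigma,h)=\Big(\sigma-\frac{h_0}2\Big)^2+c\Big\langle\frac{f-|h|^2}W+\frac{|h-WT|^2}W+|\varphi T-\kappa T_0|^2\Big\rangle. \tag{12}
$$

Every term is nonnegative, so $V\le V^*$.

If all terms vanish, then $T=\kappa T_0/\varphi$ and $h=WT=\kappa T_0(1/\varphi-\bar\varphi)$. Since $|1/\varphi-\bar\varphi|=2\sinh u=\sqrt f/\tau$, the conditions $|h|^2=f$ and $h_0=2\sigma>0$ force $\kappa T_0=\tau$.

Conversely, the pair $h=\tau(1/\varphi-\bar\varphi)$, $\sigma=h_0/2$ has

$$
a=\tau\Big(\frac1\kappa-\bar\varphi\Big),\qquad b=\tau\Big(\frac1\varphi-\frac1\kappa\Big),\qquad\sigma=\frac{\tau(1-\kappa^2)}{2\kappa}.
$$

For this pair $T=\tau/\varphi$, and all terms of (12) vanish. The maximum in Proposition 2 is attained, so $V=V^*$ exactly when this pair satisfies (3).

Using $1+N=2/(1-\kappa)$, equation (8) becomes

$$
N^2S=\tau^2|1+\varphi|^2,\qquad N^2v=\tau^2\frac{(1+\kappa)^3}{2\kappa}.
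$$

Thus (3) is equivalent to (4). By (7), $p=\frac{\tau(1+1/\varphi)}{1+N}(B)s$. Since $\nu=0$, we also have $s=\frac{\varphi}{\tau W}(B)\eta$. Together these give (5).

Suppose that $\min\sqrt f\ge\frac12\langle\sqrt f\rangle$. Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives

$$
\log\frac1\kappa=\langle u\rangle\le\operatorname{arsinh}\frac{\langle\sqrt f\rangle}{2\tau}\le\operatorname{arsinh}\frac{2\min\sqrt f}{2\tau}\le2\min u .
$$

So $|\varphi|\le\sqrt\kappa$, and

$$
|1+\varphi|^2\le2(1+\kappa)\le\frac{(1+\kappa)^3}{2\kappa}.
$$

For arbitrary $f$ we have $|1+\varphi|^2<4$. Hence (4) holds whenever

$$
(1+\kappa)^3-8\kappa=(\kappa-1)(\kappa^2+4\kappa-1)\ge0 .
$$

This is the case for $\kappa\le\sqrt5-2$, that is, for $N\le(1+\sqrt5)/2$. $\square$

**Proof of Proposition 4.** Put $G=\exp\langle\log f\rangle$, and let

$$
\hat\theta_t=\mathbb E[\theta_t\mid\eta_1,\dots,\eta_{t-1}],\qquad\theta_t'=\mathbb E[\theta_t\mid\eta_1,\dots,\eta_t]-\hat\theta_t .
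$$

Under targeted release, (1) is solved by $y_{it}=\hat\theta_t/(1+N)+\theta'_t/2$ for recipients and $y_{it}=\hat\theta_t/(1+N)$ for the others. Each price is a function of current and past shocks, so the policy is leak-proof.

Here $J_t=c\|\hat\theta_t\|^2+\frac14\|\theta'_t\|^2$. As $t$ and $L-t$ tend to infinity, $\|\theta_t-\eta_t\|\to0$. Hence $\|\theta'_t\|^2\to G$ and $\|\hat\theta_t\|^2\to\langle f\rangle-G$. The value tends to $V_0$.

Now let $f$ be nonconstant. Let $q$ be the outer function with $|q|^2=f$ and $q_0=\sqrt G$, and choose $k\ge1$ with $q_k\ne0$. For small real $\lambda$, set

$$
h=q\exp\big(\lambda(z^{-k}-z^k)\big),\qquad\sigma=h_0/2 .
$$

Then $|h|^2=f$ and $h_0=\sqrt G+\lambda q_k+O(\lambda^2)$. Also $a-h_0=O(\lambda)$ uniformly, because the coefficients of $q$ are absolutely summable.

At $\lambda=0$, constraint (3) reads $\sigma^2\le N\sigma^2$ and is strict. So the pair is feasible for small $\lambda$. Its value is

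$$
\frac{h_0^2}4+c\big(\langle f\rangle-h_0^2-\langle|a-h_0|^2\rangle\big)=V_0+2\big(\tfrac14-c\big)\sqrt G\,q_k\lambda+O(\lambda^2).
$$

This exceeds $V_0$ for a suitable sign of $\lambda$.

Finally, every feasible pair satisfies $F\le\frac14h_0^2+c\langle|b|^2\rangle\le\frac14\langle f\rangle$. Equality requires that $h$ be constant and $|h|^2=f$, which is impossible. Since the maximum is attained, $V<\frac14\langle f\rangle$. $\square$

**Proof of Proposition 5.** (a) Conditioning (1) on the past shocks gives $\mathbb E[Q_t\mid\eta_1,\dots,\eta_{t-1}]=\hat\theta_t/(1+N)$. Split $\operatorname{Cov}(Q_t,\theta_t-Q_t)$ into its predictable part and its residual part, and bound the latter as in Proposition 1. This yields

$$
J_t\le c\|\hat\theta_t\|^2+\tfrac14\|\theta_t-\hat\theta_t\|^2 .
$$

The right side tends to $V_0$ as $t$ and $L-t$ tend to infinity.

(b) Form the limiting scheme of Step 3. The prices $P_1,\dots,P_t$ are independent of $(w_s)_{s>t}$. By (9) and (10), $p_t$ is therefore uncorrelated with all later innovations $w$ in the limiting scheme. The same is true of $s_t$.

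Put $g=(1-\delta z)h$. Then $|g|\le1$, and $g_k=\operatorname{Cov}(w_t,s_{t-k})=0$ for $k>0$. So $\Phi(z)=\sum_{k\ge0}g_{-k}z^k$ is analytic and bounded by one in the disk, and

$$
h_0=\sum_{k\ge0}\delta^kg_{-k}=\Phi(\delta).
$$

Thus $h_0^2\le1=G$, and $F\le\frac14h_0^2+c(\langle f\rangle-h_0^2)\le V_0$. $\square$

**Proof of Proposition 6.** For a pair $(\sigma,h)$, write $\chi=2\operatorname{Re}a-h_0-\sigma$. Feasibility implies $\chi\ge0$, so the feasible set grows with $N$. Also $c\langle|b|^2\rangle\le c\langle f\rangle\to0$. Hence $V_\infty$ exists and is the supremum of $\sigma(h_0-\sigma)$ over pairs that are feasible for some $N$.

We use the following criterion: a pair satisfying (2) is feasible for large $N$ if $a$ is bounded and $\inf\chi>0$.

(a) Put $\mu=\langle\sqrt f\rangle$. Since $|h_0|\le\mu$, we have $V_\infty\le\mu^2/4$.

For $h=\sqrt f$ we have $\chi=\sqrt f-\sigma$, so every $0<\sigma<\min\sqrt f$ meets the criterion. If $\min\sqrt f\ge\mu/2$, letting $\sigma\uparrow\mu/2$ gives equality.

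Conversely, suppose that $\sigma(h_0-\sigma)\to\mu^2/4$ along a sequence of feasible pairs. Then $h_0\to\mu$ and $\sigma\to\mu/2$. Moreover,

$$
\langle|h-\sqrt f|^2\rangle\le2\big\langle\sqrt f\,(\sqrt f-\operatorname{Re}h)\big\rangle\le2(\max\sqrt f)(\mu-h_0)\to0 .
$$

So $\chi\to\sqrt f-\mu/2$ in mean square, and this limit must be nonnegative.

(b) Here $G=1$, $\min\sqrt f=1/(1+|\delta|)$ and $\langle\sqrt f\rangle=\mu(\delta)$. Apply (a), noting that $(1+\delta)K(\delta)$ is increasing on $[0,1)$.

(c) For $0\le\rho\le\delta$, we have $|1-\delta z|/(1+\delta)\le|1-\rho z|/(1+\rho)$ on the circle. Take $0<\sigma<(1+\rho)/(1+\delta)$, and set

$$
h=\frac\sigma{1-\rho z}+\Big(\sqrt f-\frac\sigma{|1-\rho z|}\Big).
$$

The term in parentheses is smooth, even and strictly positive, and it equals $\chi$. The triangle inequality gives (2), so the criterion applies. We obtain

$$
\sigma(h_0-\sigma)=\sigma\big(\mu(\delta)-\sigma\mu(\rho)\big).
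$$

Letting $\sigma$ increase to its limit proves the lower bound.

For any feasible pair, the nonnegative function $\chi$ has Fourier coefficients $\chi_0=h_0-\sigma$ and $\chi_{-1}=h_{-1}$. Hence $|h_{-1}|\le h_0-\sigma$. The function $(1-\delta z)h$ is bounded by one and has constant coefficient $h_0-\delta h_{-1}$. Therefore

$$
\sigma\le h_0-|h_{-1}|\le h_0-\delta h_{-1}\le1 .
$$

If $\mu(\delta)\ge2$, it follows that $V_\infty\le\max_{0<\sigma\le1}\sigma(\mu(\delta)-\sigma)=\mu(\delta)-1$.

Finally, $\mu(\delta)\sim\frac1\pi\log\frac1{1-\delta}$ as $\delta\to1$. For fixed $\rho$, the lower bound divided by $\mu(\delta)$ tends to $(1+\rho)/2$. Letting $\rho\to1$ completes the proof. $\square$

**Proof of Proposition 7.** Write $\delta=2\alpha/(1+\alpha^2)$ with $|\alpha|\le1/3$. The claimed limit is $(1+\alpha^2)^2/4$.

For the upper bound, put $g=(1-\delta z)h$ as before. Now $g_k=0$ for $k>1$. So $\Phi(z)=\sum_{j\ge0}g_{1-j}z^j$ is analytic, is bounded by one, and has real coefficients. Moreover,

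$$
h_0=\frac{\Phi(\delta)-\Phi(0)}\delta .
$$

If $\Phi$ is constant, then $h_0=0$. Otherwise the Schwarz–Pick lemma gives

$$
|\operatorname{artanh}\Phi(\delta)-\operatorname{artanh}\Phi(0)|\le\operatorname{artanh}|\delta|=2\operatorname{artanh}|\alpha| .
$$

Since $|\tanh x-\tanh x'|\le2\tanh(|x-x'|/2)$, we get $|h_0|\le2\alpha/\delta=1+\alpha^2$. Hence $F\le(1+\alpha^2)^2/4+c\langle f\rangle$.

For the lower bound, take

$$
h=\frac{1-\alpha z}{(1-\delta z)(1-\alpha/z)} .
$$

Then $|h|^2=f$. Expanding the last factor gives $h_{-k}=\alpha^k(1+\alpha^2)$ for $k\ge0$. Therefore

$$
2\operatorname{Re}a-h_0=h_0\,\frac{1-\alpha^2}{|1-\alpha z|^2}\ge h_0\,\frac{1-|\alpha|}{1+|\alpha|}\ge\frac{h_0}2 .
$$

So every $0<\sigma<h_0/2$ is feasible for large $N$.

In the scheme of Step 2, $s=\frac{1-\alpha/z}{1-\alpha z}(B)w$, so $s_t$ involves only innovations up to $t+1$. By (6) and (7), the same holds for $p_t$ and $\bar r_t$. The remaining noise is independent of $w$. Letting $n\to\infty$ and then $\sigma\uparrow h_0/2$ proves the claim. $\square$

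**Proof of Proposition 8.** The proof of Proposition 1 gives (1) with $\sum_iy_{it}/m_i$ in place of $\frac1m\sum_iy_{it}$. Aggregate revenue is $\gamma^{-1}\sum_t\mathbb E[Q_t(e_t\cdot\beta+\theta_t-Q_t)]$, whose policy-dependent part is $\gamma^{-1}\sum_tJ_t$ with $J_t=\operatorname{Cov}(Q_t,\theta_t-Q_t)$.

Define schemes with the same replacement, and take averages over storages with the weights $1/(m_iN)$. Steps 1, 3, 4 and 5 then apply unchanged.

For Step 2, no weight exceeds $1/2$. By the polygon inequality, there are unit vectors $\ell_i\in\mathbb R^2$ with $\sum_i\ell_i/m_i=0$. Take two independent Gaussian sequences $\xi$ and $\xi'$, each with density $v-S$ and independent of $(s,\nu)$, and set

$$
r_i=\bar r+\ell_i\cdot(\xi,\xi').
$$

Each $r_i$ is white with variance $v$, and the weighted average of the $r_i$ is $\bar r$. The rest of Step 2 is unchanged. The extremal problem is thus the same, and Proposition 3 depends only on that problem. $\square$
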